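\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[letterpaper, margin=1truein]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}
\title{An Approximation Scheme for Peer-dependent\\ Best Arm Identification in Batched Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian best arm identification with $K$ Bernoulli arms and $R$ batches, where an arm is pulled at most once per batch and eliminated arms do not return. \citet{cao} describe the best such policy by an optimization problem over the joint states of all arms. They regard it as intractable, and replace it by a linear program in which every arm ignores its peers. We show that the original problem has a polynomial-time approximation scheme. For every common prior, an algorithm with running time $(KR)^{O(1/\epsilon)}\eta^{-O(1)}$ comes within $\eta$ of the optimal Bayesian simple regret, with the same number of batches and $1+\epsilon$ times the sampling cost. We prove corresponding guarantees in the fixed-budget, fixed-confidence and PAC settings. For beta priors, the simple regret or the error probability is matched within a factor $1+\epsilon$. The main step is a structure theorem: any elimination policy is nearly matched by one that keeps only the leading arms until a bounded number of finalists remain.
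\end{abstract}

\section{Introduction}\label{sec:intro}

In best arm identification (BAI), a learner samples $K$ arms with unknown means $\mu_1,\dots,\mu_K$ and then recommends an arm $\wh j$. With $\mu^*=\max_j\mu_j$, the recommendation is judged by its simple regret $\mu^*-\mu_{\wh j}$, by whether $\mu_{\wh j}=\mu^*$, or by whether $\mu_{\wh j}$ is within a tolerance of $\mu^*$. The first criterion gives simple regret minimization (SRM). The second gives the fixed-budget (FB) and fixed-confidence (FC) settings, and the third gives the PAC setting. The price paid is the total number of pulls $T$, called the {\it sampling cost}.

Many experiments also have a deadline. A multi-arm trial or a screening campaign tests its candidates side by side for a limited number of rounds, and drops some of them along the way. The designer must decide whom to drop and when. Successive rejects, sequential halving and racing are different answers to this question. With a prior on the means there is a best answer, and one would like to compute it.

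\citet{cao} write this down as an optimization problem, OPT-dep, over {\it peer-dependent} policies, in which the fate of an arm may depend on the rewards of all other arms. Even after using the symmetry of the arms, its state space is exponential in $\min(K,R)$, where $R$ is the number of batches. They therefore pass to a linear program for a single arm, which yields a {\it peer-independent} policy. The performance of that policy relative to OPT-dep is not bounded, and they ask how much is lost by ignoring the peers.

In this paper we bound how much an arm needs to know about its peers, and use the answer to solve OPT-dep itself. Up to a factor $1+\epsilon$ in sampling cost, an arm needs only its own rank and a public message of $O_\epsilon(\log KR)$ bits over the whole experiment. The state space stays exponential, but there are only polynomially many possible messages. This is enough to find a nearly optimal policy by simulation.

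The difficult case is the probability of identifying the best arm. There the rewards of a trailing arm help to judge whether another arm is the best, so a policy may pull an arm that it will never recommend. The usual argument for replacing it by a leading arm then breaks down. Our solution is to keep a few spare leaders and to simulate the trailing arms. A path-switching rule holds every simulated arm below many real ones, and we show that such arms carry almost no information about $\mu^*$, however many of them there are.

\smallskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item[1)] We prove that every elimination policy is nearly matched by a two-stage policy that first keeps only leaders, in numbers taken from a geometric grid, and then works with $L$ finalists (Theorem~\ref{thm:structure}). The number $L$ does not depend on $K$, $R$ or the prior.
\item[2)] We give a polynomial-time approximation scheme for OPT-dep in the SRM, FB, FC and PAC settings (Theorem~\ref{thm:main}). It respects the deadline exactly. For beta priors its regret or error probability is within a factor $1+\epsilon$ of the optimum. With a fixed budget and $R=K^{o(1)}$, it runs in time $K^{1+o(1)}$ at any fixed accuracy.
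\item[3)] For SRM, the scheme extends to one-parameter exponential families (Theorem~\ref{thm:expfam}). This answers, for such families, the request of \citet{cao} for a tractable treatment of continuous rewards.
\end{enumerate}
As in OPT-dep, the arms share a prior and the benchmark is the best elimination policy. We make no claim against policies that return to an arm after setting it aside.

\subsection{Related Work}

\textbf{Elimination and batched BAI.} Elimination goes back to \citet{paulson}. Well-known schedules include median elimination \citep{evendar}, successive rejects \citep{audibert} and sequential halving \citep{karnin}. \citet{khair} optimize over deterministic schedules of the successive rejects type. Batched BAI is studied by \citet{jun}, \citet{agarwal} and \citet{jin}, and geometric grids are a standard tool in batched bandits \citep{perchet}. These papers give frequentist rates.

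\smallskip
\noindent\textbf{Bayesian selection.} \citet{komiyama} determine the optimal Bayesian simple regret up to a constant factor as the budget tends to infinity. \citet{guptamiescke} prove optimality properties of selecting by the largest sufficient statistics in multi-stage procedures. Part (i) of our Theorem~\ref{thm:structure} is a result of that kind combined with rounding. Parts (ii) and (iii) need the new coupling. It borrows the exchange of paths at a meeting point from \citet{karlin}, and the use of simulated observations from work on adaptivity gaps, such as \citet{bradac}.

\smallskip
\noindent\textbf{Approximation algorithms.} For the budgeted learning problem of \citet{madani}, \citet{gm} obtain a constant fraction of the optimal expected {\it reward}. \citet{guha} improves the fraction to $0.43$, and to $1-1/e-o(1)$ in an asymptotic regime. \citet{dughmi} give constant bicriteria guarantees for a batched Pandora's box problem. These models allow different priors for different arms, so they are not special cases of ours. However, a fraction of the reward gives no control of a regret that is close to zero. \citet{fu} give approximation schemes for stochastic dynamic programs with a constant number of internal states, a condition that OPT-dep does not satisfy.

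\smallskip
\noindent\textbf{Planning by simulation.} Sparse sampling \citep{kearns} plans without enumerating states, but its standard bound is superpolynomial for our problem. We use a finite-horizon form of the recursive multilevel estimator of \citet{beck}, which builds on multilevel Monte Carlo \citep{giles}. The estimator is theirs, and we include a short proof of the bound that we need.

\section{Policies and Algorithm}\label{sec:framework}

\subsection{Problem Setup}

Let $K,R\ge2$. The means $\mu_j$ are drawn independently from a prior $\pi$ on $[0,1]$, and arm $j$ yields independent Bernoulli$(\mu_j)$ rewards. Time $r$ is the end of batch $r$. The {\it score} of an arm is its cumulative reward. The $b$ {\it leaders} of a set of arms are its $b$ arms with the highest scores, with ties broken by index.

An {\it elimination policy} starts at decision time $0$ with all arms surviving. At a decision time $r$, it either stops and recommends a survivor $\wh j$, or begins a {\it phase}. To begin a phase it chooses a nonempty set of survivors and the next decision time $r'$, with $r<r'\le R$. The chosen arms are pulled once in each of the batches $r+1,\dots,r'$, and the others are eliminated. Decisions may be randomized and may depend on the whole history. At most $B$ phases are allowed. For $B=R$ this is no restriction, and we obtain the model of OPT-dep, with the convention that some arm is left to recommend. Smaller $B$ describes designs with a limited number of interim analyses. All policies below have the same $R$ and $B$.

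The {\it loss} is $\ell(\mu_{\wh j},\mu^*)$, where $\ell:[0,1]^2\to[0,1]$ is measurable, non-increasing in its first argument and non-decreasing in its second. We distinguish three types.
\begin{enumerate}
\item[(S)] {\it Separable:} $\ell(x,y)=v(y)-u(x)$ for $x\le y$, with $u,v$ bounded and non-decreasing. Examples are the simple regret and the loss $\ind{x<\mu_0}$ behind the PAC program of \citet{cao}.
\item[(E)] {\it Exact identification:} $\ell(x,y)=\ind{x<y}$, and $\pi$ has no atoms. This is the loss in the FB and FC settings.
\item[(G)] {\it General:} any loss as above, with any prior. An example is the PAC loss $\ind{x<y-\Delta}$.
\end{enumerate}
A policy {\it meets the specification} $(T_0,T_1,\delta)$ if
\[
T\le T_0 \ \text{almost surely},\qquad \E T\le T_1,\qquad \E\,\ell(\mu_{\wh j},\mu^*)\le\delta .
\]
Expectations are over the prior, the rewards and all randomness of the policy. In running times, a real arithmetic operation, a uniform random number and a draw from the posterior of one mean each count as one step. This is the only access to $\pi$ that we use.

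\subsection{Two-stage Leader Policies}

Fix integers $q\ge1$ and $L\ge0$. Define the {\it grid} by $g_1=1$ and $g_{k+1}=\lceil(1+1/q)g_k\rceil$. If $m$ is an integer with $g_k<m$, then $g_{k+1}<(1+1/q)(m-1)+1$. Hence rounding a positive integer up to the grid multiplies it by at most $1+1/q$.

The {\it checkpoints} are $R$ and the grid points below $R$. The {\it admissible sizes} are $K$ and the grid points below $K$. Their numbers $n$ and $n'$ satisfy
\[
n\le 2+q\log_2R,\qquad n'\le 2+q\log_2K .
\]
The class $\cC(q,L)$ consists of the elimination policies that decide only at time $0$ and at checkpoints, recommend the leader of the survivors, and have the following form.
\begin{itemize}
\item In stage 1, each phase keeps the $b$ leaders, for an admissible size $b$.
\item If $L\ge1$, the policy may pass to stage 2 at any decision time. The $L$ leaders at that time (all survivors, if there are fewer) become {\it finalists}. This phase and all later phases keep arbitrary nonempty sets of surviving finalists.
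\end{itemize}
All these choices may depend on the data. We name the finalists by their ranks at the start of stage 2. Then the available actions and the cost so far depend only on the earlier actions.

A complete sequence of actions is determined by three things: its decision times, the non-increasing list of stage 1 sizes in the $n$ intervals between checkpoints (zero once stage 1 is over), and the time at which the pulls of each finalist end. So the number of sequences is at most
\begin{equation}\label{eq:count}
N:=2^n\binom{n+n'}{n}(n+1)^L\le L!\,(KR)^{O(q)},
\end{equation}
where we used $(n+1)^L\le L!\,e^{n+1}$. The sequence of actions is the public message of Section~\ref{sec:intro}.

\subsection{A Simulation-based Algorithm}\label{subsec:algo}

Let $\epsilon,\eta\in(0,1]$. Set $q=\lceil14/\epsilon\rceil$ and $\xi=1/\lceil10\max(1/\eta,KR/\epsilon)\rceil$. The number of finalists $L$ and the target loss $\delta'$ are given in Table~\ref{tab:par}.

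\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Type & $L$ & $\delta'$ & Running time\\ \hline
(S) & $0$ & $\delta+\eta$ & $(KR)^{O(1/\epsilon)}\,\eta^{-O(1)}$\\
(E) & $(q+1)\lceil25/\epsilon^2\rceil$ & $(1+\epsilon)\delta+\eta$ & $2^{\mathrm{poly}(1/\epsilon)}(KR)^{O(1/\epsilon)}\,\eta^{-O(1)}$\\
(G) & $(q+1)\lceil(8/\eta)^4\rceil$ & $\delta+\eta$ & $2^{\mathrm{poly}(1/\epsilon,1/\eta)}(KR)^{O(1/\epsilon)}$\\ \hline
\end{tabular}
\caption{Parameters and guarantees.}\label{tab:par}
\end{table}

For $\lambda\in[0,1]$, consider the following Markov decision process. A state records the actions so far and the scores of all arms. The actions are those of $\cC(q,L)$ that keep the cost at most $(1+\epsilon)T_0$. A phase is simulated by drawing the means from their posterior and then drawing the rewards. Stopping is simulated by drawing the means from their posterior, which leads to a terminal state with penalty
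\[
\lambda\,\frac{T}{KR}+(1-\lambda)\,\ell(\mu_{\wh j},\mu^*)\in[0,1].
\]
A run has at most $H=n+1$ transitions. Algorithm~\ref{alg:value} estimates the least expected penalty from a state $x$.

\begin{algorithm}[h]
\caption{The estimate $\wh V_l(x)$}\label{alg:value}
\begin{algorithmic}[1]
\STATE If $l=-1$, return $0$. Otherwise, if $x$ is terminal, return its penalty.
\FOR{each action $a$ available at $x$}
\STATE Draw independent successors $X_{i,k}$ of $(x,a)$, for $0\le i\le l$ and $1\le k\le6^{l-i}$.
\STATE With fresh randomness in every recursive call, set
\[
\wh Q_l(x,a)=\sum_{i=0}^l\frac1{6^{l-i}}\sum_{k=1}^{6^{l-i}}\bigl\{\wh V_i(X_{i,k})-\wh V_{i-1}(X_{i,k})\bigr\}.
\]
\ENDFOR
\STATE Return $\min_a\wh Q_l(x,a)$.
\end{algorithmic}
\end{algorithm}

Let $\Phi_\lambda$ be the policy that, in each state $x$ it visits, runs Algorithm~\ref{alg:value} with
\begin{equation}\label{eq:level}
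l=\bigl\lceil\log_2\bigl(2H\sqrt{28^HN}/\xi\bigr)\bigr\rceil
\end{equation}
and takes an action minimizing $\wh Q_l(x,a)$. Algorithm~\ref{alg:main} mixes these policies. It is given $T_0$ and {\it one} of $T_1$ and $\delta$, and it optimizes the other quantity. Write
\[
c^*=\frac{(1+\epsilon/2)T_1}{KR},\qquad y^*=\delta'-\frac\eta2 .
\]

\begin{algorithm}[h]
\caption{Approximation scheme for OPT-dep}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$\lambda=0,\xi,2\xi,\dots,1$}
\STATE Run $\Phi_\lambda$ on $\lceil\xi^{-2}\log(8/\xi^2)\rceil$ simulated bandits. Let $\wh c_\lambda$ be the average of $T/(KR)$, and let $\wh y_\lambda$ be the average loss.
\ENDFOR
\STATE If $T_1$ is given, find a probability vector $w$ minimizing $\sum w_\lambda\wh y_\lambda$ subject to $\sum w_\lambda\wh c_\lambda\le c^*+3\xi$. If $\delta$ is given, minimize $\sum w_\lambda\wh c_\lambda$ subject to $\sum w_\lambda\wh y_\lambda\le y^*+3\xi$. If the program is infeasible, take any $w$.
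\STATE Draw $\lambda$ from $w$ and run $\Phi_\lambda$ on the real arms.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Structure of Nearly Optimal Policies}

The first theorem shows that little is lost by restricting attention to $\cC(q,L)$. Its bounds do not involve $K$, $R$, $B$ or $\pi$.

\begin{theorem}\label{thm:structure}
Let $q,M\ge1$ be integers, and let $\Psi$ be an elimination policy with expected loss $\delta$. Put $L=0$ in case (i) below, and $L=(q+1)M$ in cases (ii) and (iii). There is a policy $\Phi\in\cC(q,L)$ whose sampling cost is stochastically at most $1+7/q$ times that of $\Psi$, and whose expected loss is at most
\begin{enumerate}
\item[(i)] $\delta$, for type (S);
\item[(ii)] $(1+2M^{-1/2})^2\,\delta$, for type (E);
\item[(iii)] $\delta+4M^{-1/4}$, for type (G).
\end{enumerate}
\end{theorem}

Appendix~\ref{app:structure} contains the proof. The bound in (ii) is multiplicative, so the same number of finalists serves however small the error probability is. The theorem also supports the two-stage design of \citet{cao}, in which cheap screening is followed by closer study of a few arms. The differences are that our screening uses ranks and adaptive sizes, and that both stages fit within the original deadline.

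\subsection{Sampling Cost, Confidence and Regret}

Our main result compares Algorithm~\ref{alg:main} with every elimination policy.

\begin{theorem}\label{thm:main}
Let $\epsilon,\eta\in(0,1]$ and $T_1\ge1$. Suppose some elimination policy meets the specification $(T_0,T_1,\delta)$. Then Algorithm~\ref{alg:main} is an elimination policy, with the same limits $R$ and $B$, that meets
\[
\bigl((1+\epsilon)T_0,\ (1+\epsilon)T_1,\ \delta'\bigr).
\]
The value of $\delta'$ and the total running time are as in Table~\ref{tab:par}.
\end{theorem}

The FB setting is the case where $T_1=T_0$ is given. The FC setting is the case where $\delta$ is given and $T_0=KR$. For types (S) and (E) the running time is polynomial in $1/\eta$. This matters because the optimal loss is typically polynomially small in $K$ and $R$. For beta priors the additive term can be removed.

\begin{coro}\label{cor:beta}
Fix $\epsilon\in(0,1]$ and $\pi=\mathrm{Beta}(a,b)$. Let the loss be the simple regret or $\ind{\mu_{\wh j}<\mu^*}$. Then the guarantee of Theorem~\ref{thm:main} can be achieved with $\delta'=(1+\epsilon)\delta$, in time polynomial in $K$ and $R$.
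\end{coro}

The scheme is fastest with many arms and few batches, which is the regime that motivates \citet{cao}.

\begin{coro}\label{cor:linear}
Fix $\epsilon$ and $\eta$. Suppose $T_1=T_0$ is given and $R=K^{o(1)}$. For each type of loss, the guarantee of Theorem~\ref{thm:main} can be achieved in time $K^{1+o(1)}$.
\end{coro}

Theorem~\ref{thm:main} and both corollaries are proved in Appendix~\ref{app:main}.

\subsection{Other Reward Distributions}

The algorithm never enumerates states, so it can also be run when scores are continuous.

\begin{theorem}\label{thm:expfam}
Suppose the rewards have densities $\exp\{\vartheta x-\psi(\vartheta)\}$ with respect to a fixed measure and can be sampled in one step, and that the means are drawn independently from a prior on $[0,1]$. For losses of type (S), Theorems~\ref{thm:structure} and~\ref{thm:main} and Corollary~\ref{cor:linear} remain true.
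\end{theorem}

This includes normal rewards with known variance, Poisson rewards and exponential rewards. The proof is in Appendix~\ref{app:expfam}.

\section{Conclusion}

With a common prior, the Bayes-optimal elimination policy can be approximated in polynomial time in all four BAI settings, with no extra batches and an arbitrarily small relative increase in sampling cost. The reason is that ranks and a logarithmic number of public bits carry nearly all the useful information about the peers.

Several questions remain. First, the exponents in our running times are large and we have not tested the algorithm numerically. We do not know whether time polynomial in $1/\epsilon$ is possible. Second, for general losses, including the PAC loss relative to $\mu^*$, our running time is not polynomial in $1/\eta$. Third, the coupling uses both the common prior and the permanence of elimination. Different priors, or policies that pause and resume arms, would need another argument.

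\appendix

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

Write $\mu_j=m(U_j)$, where $m$ is the quantile function of $\pi$ and the {\it parameters} $U_j$ are independent and uniform on $[0,1]$. Let $j^*$ be the almost surely unique index of the largest parameter, and put
\[
U^*=U_{j^*},\qquad W_i=\max_{k\ne i}U_k .
\]
We regard $\ell$ as a function of $(U_{\wh j},U^*)$, which preserves its monotonicity. Let $p$ be the probability that $\Psi$ does not recommend $j^*$. For type (E) we have $p=\delta$.

Under any policy, the parameters are independent given the history. The posterior of each one has a density, and depends only on the arm's number of pulls and score.

\begin{lemma}\label{lem:order}
Let $U$ and $U'$ be independent, with the posterior laws after $r$ pulls and scores $s\ge s'$ respectively. Given the unordered pair $\{U,U'\}$, the probability that $U>U'$ is at least $1/2$. In particular $U$ stochastically dominates $U'$, and the same holds for the next rewards.
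\end{lemma}
\begin{proof}
The density of $(U,U')$ at $(u,u')$ is a symmetric function times $[m(u)\{1-m(u')\}]^{s-s'}$. For $u>u'$, this factor is at least its value at $(u',u)$. This proves the first claim. It implies $\Prob(U>t\ge U')\ge\Prob(U'>t\ge U)$ for every $t$, which is stochastic dominance. Finally, the reward distribution is stochastically non-decreasing in the parameter.
\end{proof}

\begin{lemma}\label{lem:time}
There is an elimination policy $\bar\Psi$ that decides only at time $0$ and at checkpoints, makes the same recommendation as $\Psi$, and has at most $1+1/q$ times its cost.
\end{lemma}
\begin{proof}
At a decision time $r$, the policy $\bar\Psi$ replays all decisions of $\Psi$ at times up to $r$. If $\Psi$ has stopped, $\bar\Psi$ stops with the same recommendation. Otherwise $\Psi$ is in a phase that ends at some $r'>r$, and $\bar\Psi$ keeps the arms of that phase until the first checkpoint not before $r'$.

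The survivors of $\bar\Psi$ always include those of $\Psi$, so the replay and the recommendation are possible. Different phases of $\bar\Psi$ correspond to different phases of $\Psi$, so there are at most $B$. An arm kept at time $r$ is pulled at least $r'$ times by $\Psi$, and the new phase brings its count to at most $(1+1/q)r'$.
\end{proof}

\noindent\textbf{Proof of part (i).}
The policy $\Phi$ runs $\bar\Psi$ on a simulated bandit. When $\bar\Psi$ keeps $k$ arms, $\Phi$ keeps its $b$ leaders for the same period, where $b$ is the least admissible size that is at least $k$. It stops when $\bar\Psi$ stops.

We maintain that the $i$th highest score among the real survivors is at least the $i$th highest score among the simulated survivors, whenever the latter exists. Eliminations preserve this property. In each batch, pair the survivors by rank. By Lemma~\ref{lem:order}, the predictive laws of the two rewards in a pair have a coupling in which the simulated reward is at most the real one. Given the real reward, $\Phi$ draws the simulated reward from this coupling, independently for each pair. This also preserves the property.

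Given the past, the real rewards are independent and have their predictive laws. The same is then true of the simulated rewards, so the simulation is distributed as a run of $\bar\Psi$. The cost of $\Phi$ is at most $1+1/q$ times the cost of that run, and $(1+1/q)^2\le1+7/q$. At the end, the real leader has a score at least that of the arm recommended in the simulation, after equally many pulls. By Lemma~\ref{lem:order}, $\E u(\mu_{\wh j})$ is at least as large under $\Phi$ as under $\bar\Psi$. The term $\E v(\mu^*)$ does not depend on the policy. \qed

\medskip
The rest of this appendix proves parts (ii) and (iii), so $L=(q+1)M$.

\medskip
\noindent\textbf{An auxiliary experiment.}
Take $K$ arms with the given prior. Each arm carries a {\it label}, initially its index. We run $\bar\Psi$ on the labels: the reward of a surviving label is the reward of the arm that currently carries it. Let $V$ be the set of arms that carry surviving labels. We also maintain a set $A$, initially all arms. In each batch, every arm in $A\cup V$ is pulled. Arms in $V\setminus A$ are called {\it ghosts}, and arms in $A\setminus V$ are called {\it spares}. The rules are as follows.
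\begin{enumerate}
\item[(R1)] When $\bar\Psi$ begins a phase with $|V|>qM$, the set $A$ is cut to its $b$ leaders. Here $b$ is the smaller of $|A|$ and the least grid point that is at least $|V|+M$.
\item[(R2)] At the first time $\rho$ at which $\bar\Psi$ begins a phase with $|V|\le qM$, the set $A$ is cut to its $\min(|A|,L)$ leaders. For every $k$, the $k$th highest ghost then receives the $k$th highest spare as its {\it partner}, and stage 2 begins. From then on, an arm is removed from $A$ as soon as it is neither in $V$ nor the partner of a current ghost.
\item[(R3)] Just before each batch, as long as some ghost and some spare have equal scores, two such arms exchange labels. The spare thereby enters $V$ and the ghost leaves it. In stage 2, this is done only for a ghost and its own partner.
\item[(R4)] When $\bar\Psi$ stops, let $J$ be the leader of $A$.
\end{enumerate}
Both $A$ and $A\cup V$ only shrink, so all arms in $A\cup V$ have been pulled equally often. The set $A$ changes only at decision times. The next lemma shows in particular that the partners exist.

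\begin{lemma}\label{lem:barrier}
Throughout stage 1, and immediately after the cut in (R2), the $k$th highest ghost has at least $k+M$ spares with scores at least its own, for every $k$. In stage 2, no new ghosts appear and the score of a ghost never exceeds that of its partner.
\end{lemma}
\begin{proof}
For a set $X$ of arms, let $\nu_X(x)$ be the number of its arms with score at least $x$. Since $\nu_A-\nu_V=\nu_{A\setminus V}-\nu_{V\setminus A}$, the first claim is equivalent to
\begin{equation}\label{eq:inv}
\nu_A(x)\ge\nu_V(x)+M\qquad\text{whenever $x$ is the score of a ghost.}
\end{equation}
Initially there are no ghosts. We check the four kinds of step.

{\it Elimination of labels.} This decreases $\nu_V$ and creates no ghosts.

{\it A cut.} If the cut changes $A$, it leaves $b\ge|V|+M$ arms and replaces $\nu_A$ by $\min(\nu_A,b)$. At the score $x$ of an old ghost, both terms of this minimum are at least $\nu_V(x)+M$. A new ghost was in $A$ but not among its $b$ leaders, so at its score the minimum equals $b$.

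{\it An exchange.} This changes neither $\nu_A$ nor $\nu_V$, and creates no ghosts.

{\it A batch.} After (R3), no ghost is tied with a spare. So the $(k+M)$th highest spare score exceeds the $k$th highest ghost score by at least one. During the batch the former does not decrease, and the latter increases by at most one.

In stage 2, an arm of $V$ is never removed from $A$, so no ghosts appear. Before each batch a ghost is strictly below its partner, and hence it is not above its partner afterwards.
\end{proof}

\begin{lemma}\label{lem:faithful}
In the auxiliary experiment, the run of $\bar\Psi$ has its usual distribution, and
\[
\E\,\ell(U_J,U^*)\le\delta,\qquad\Prob(J\ne j^*)\le p,\qquad\Prob(j^*\text{ is made a partner})\le p .
\]
\end{lemma}
\begin{proof}
At any moment, list the parameters and the future rewards of the arms in the order of their current labels. Given the history, the entries of this list are independent. An exchange transposes two entries with the same conditional law, so it does not change the conditional law of the list. Now use backward induction over the exchanges. From any moment on, the remaining run of $\bar\Psi$, together with the parameters listed by final label, has the same conditional law as if no more exchanges were made.

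Applied at time $0$, this shows that the run has its usual distribution. It also shows that the arm $J'$ carrying the recommended label satisfies $\E\,\ell(U_{J'},U^*)=\delta$ and $\Prob(J'\ne j^*)=p$. By Lemma~\ref{lem:barrier}, the score of $J$ is at least that of $J'$. If $J\ne J'$, condition on the final history, on the unordered pair $\{U_J,U_{J'}\}$ and on all other parameters. Then $U^*$ is fixed, and by Lemma~\ref{lem:order} the arm $J$ has the larger parameter of the pair with probability at least $1/2$. This gives the first two bounds.

For the third, apply the first paragraph at the moment when partners are assigned. All partners then carry eliminated labels. The probability that $j^*$ then carries an eliminated label equals the probability that, in an ordinary run, $\bar\Psi$ reaches time $\rho$ and has eliminated $j^*$ by then. This is at most $p$.
\end{proof}

\noindent\textbf{The policy $\Phi$.}
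The policy $\Phi$ carries out the auxiliary experiment, but pulls only the arms in $A$. It invents each reward of a ghost, by drawing from the predictive law given that arm's recorded rewards, both real and invented. It recommends $J$.

This policy belongs to $\cC(q,L)$ and has the same decision times as the simulated run of $\bar\Psi$. Its record has the same law as the history of the auxiliary experiment, because in both cases the rewards in each batch are independent with their predictive laws. In stage 1 we have $|A|\le(1+1/q)(|V|+M)\le(1+1/q)^2|V|$ in every batch, and in stage 2 we have $|A|=|V|$. Since $(1+1/q)^3\le1+7/q$, Lemmas~\ref{lem:time} and~\ref{lem:faithful} give the cost bound.

It remains to bound the effect of the invented rewards on the loss. All probabilities below refer to the auxiliary experiment. Let $\cF_r$ be its history up to and including the decisions and exchanges at time $r$, and let $\cF$ be the final history. Let $F_{i,r}$ be the conditional distribution function of $U_i$ given $\cF_r$. Let $\tau_i$ be the number of batches in which $i\in A$, and $\sigma_i$ the number in which $i\in A\cup V$. These are stopping times with $\tau_i\le\sigma_i$ and $\tau_J=\sigma_J$. Put
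\[
D(t)=\prod_{i\ne J}F_{i,\tau_i}(t),\qquad \widetilde D(t)=\prod_{i\ne J}F_{i,\sigma_i}(t).
\]
Given the record and $U_J$, the largest of the other parameters has distribution function $\widetilde D$ in the auxiliary experiment. Under $\Phi$ it has distribution function $D$, because invented rewards do not change the true posterior. The joint law of the record and $U_J$ is the same in the two cases.

We compare $D$ with $\widetilde D$ through the quantities
\[
X_{i,r}=F_{i,r}(W_i),\qquad \cI=\sum_{i=1}^K\E\bigl[\ind{\sigma_i>\tau_i}(1-X_{i,\sigma_i})^2\bigr].
\]
Note that $X_{i,r}$ is the conditional probability of $\{i\ne j^*\}$ given $\cF_r$ and $(U_k)_{k\ne i}$. It is therefore a martingale for this enlarged filtration.

\begin{lemma}\label{lem:info}
$\cI\le4p/M$.
\end{lemma}
\begin{proof}
If $\sigma_i>\tau_i$, then $i$ is a ghost in batch $\sigma_i$. We split $\cI$ according to the stage of that batch.

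{\it Stage 1.} Condition on $\cF_{\sigma_i}$. Let $U_i'$ be an extra, independent draw from the posterior of $U_i$. The conditional mean of $(1-X_{i,\sigma_i})^2$ is
\[
\Prob(U_i>W_i,\ U_i'>W_i\mid\cF_{\sigma_i})=2\,\Prob(U_i>U_i'>W_i\mid\cF_{\sigma_i}).
\]
By Lemma~\ref{lem:barrier}, at least $M$ other arms $k$ have $\sigma_i$ pulls and a score at least that of $i$. For each of them, apply Lemma~\ref{lem:order} to $U_k$ and $U_i'$. It shows that the last probability is at most the probability that, among the $K+1$ variables, $U_i$ is the largest and $U_k$ the second largest. These $M$ events are disjoint, and each implies $i=j^*$. So the conditional mean is at most $(2/M)\Prob(i=j^*\mid\cF_{\sigma_i})$. Since $\sigma_i>\tau_i$ implies $i\ne J$, these terms contribute at most $(2/M)\Prob(J\ne j^*)\le2p/M$.

{\it Stage 2.} Here $i$ received a partner $a$ at time $\rho$. Let $W=\max_{k\ne i,a}U_k$, so that $W\le W_i$. At time $\sigma_i$ the two arms have been pulled equally often, and $F_{i,\sigma_i}\ge F_{a,\sigma_i}$ by Lemmas~\ref{lem:order} and~\ref{lem:barrier}. Hence
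\[
(1-X_{i,\sigma_i})^2\le\{1-F_{i,\sigma_i}(W)\}\{1-F_{a,\sigma_i}(W)\}.
\]
Conditioning first on $\cF_{\sigma_i}$ and then on $\cF_\rho$, we see that the right side has conditional mean
\[
\Prob(U_i>W,\ U_a>W\mid\cF_\rho)\le2\,\Prob(U_a>U_i>W\mid\cF_\rho),
\]
where the inequality is Lemma~\ref{lem:order} for $U_a$ and $U_i$. At time $\rho$, at least $M$ arms $k\notin\{i,a\}$ have $\rho$ pulls and a score at least that of $i$. Applying Lemma~\ref{lem:order} to $U_k$ and $U_i$ as before gives
\[
\Prob(U_a>U_i>W\mid\cF_\rho)\le\frac1M\,\Prob(a=j^*\mid\cF_\rho).
\]
Different ghosts have different partners. By Lemma~\ref{lem:faithful}, these terms also contribute at most $2p/M$.
\end{proof}

Define
\[
Z=\prod_{i\ne j^*}\frac{F_{i,\tau_i}(U^*)}{F_{i,\sigma_i}(U^*)} .
\]
Every numerator and denominator is almost surely positive, since $F_{i,r}(U^*)\ge F_{i,r}(U_i)>0$.

\begin{lemma}\label{lem:Z}
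We have $\E Z\le1$, with equality if $\pi$ has no atoms. Moreover, $\E(1-\sqrt Z)^2\le\cI$.
\end{lemma}
\begin{proof}
Condition on $j^*=j$ and $U_j=t$. The other parameters are then independent and uniform on $[0,t]$. For an arm $i\ne j$ at time $r$, let $\beta_i$ be the ordinary predictive law of its next reward, and let $\beta_i^t$ be the predictive law given also $U_i\le t$. If that reward is $x_i$, Bayes' rule gives
\[
F_{i,r}(t)/F_{i,r+1}(t)=\beta_i(x_i)/\beta_i^t(x_i).
\]
The variable $Z$ is the product of these ratios over all batches and all ghosts $i\ne j$ in the batch. Under our conditioning, and given $\cF_r$, the rewards $x_i$ are independent with laws $\beta_i^t$. So each batch multiplies the running product by a factor with conditional mean at most one. The mean is exactly one if every $\beta_i^t$ charges both $0$ and $1$, which holds when $\pi$ has no atoms. This proves the first claim.

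On $\{i\ne j^*\}$ we have $U^*=W_i$. Since $X_{i,r}$ is the conditional probability of this event,
\begin{align*}
-\E\log Z&=\sum_i\E\bigl[\ind{i\ne j^*}(\log X_{i,\sigma_i}-\log X_{i,\tau_i})\bigr]\\
&=\sum_i\E\bigl[X_{i,\sigma_i}\log X_{i,\sigma_i}-X_{i,\tau_i}\log X_{i,\tau_i}\bigr]
=\sum_i\E\bigl[\chi(X_{i,\sigma_i})-\chi(X_{i,\tau_i})\bigr].
\end{align*}
Here $\chi(x)=x\log x-x+1$, and the last step uses $\E X_{i,\sigma_i}=\E X_{i,\tau_i}$. The $i$th difference vanishes when $\sigma_i=\tau_i$, and $0\le\chi(x)\le(1-x)^2$ on $[0,1]$. Hence $-\E\log Z\le\cI$. The second claim now follows from $(1-\sqrt z)^2\le z-1-\log z$ and $\E Z\le1$.
\end{proof}

\noindent\textbf{Proof of part (ii).}
The policy $\Phi$ recommends the best arm with probability $\E D(U_J)$. On the event $\{J=j^*\}$ we have $Z=D(U_J)/\widetilde D(U_J)$, and given $\cF$ and $U_J$ this event has probability $\widetilde D(U_J)$. Therefore $\E[Z\ind{J=j^*}]\le\E D(U_J)$. Since $\E Z=1$, the error probability of $\Phi$ is at most $\E[Z\ind{J\ne j^*}]$. By the triangle inequality in $L^2$ and Lemmas~\ref{lem:faithful}--\ref{lem:Z},
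\[
\E[Z\ind{J\ne j^*}]\le\Bigl(\sqrt{\Prob(J\ne j^*)}+\sqrt{\cI}\Bigr)^2\le(1+2M^{-1/2})^2\,p .
\]
As $p=\delta$, this is the claimed bound. \qed

\medskip
\noindent\textbf{Proof of part (iii).}
Let $\Gamma$ be the maximum of the continuous function $\widetilde D-D$ over $[U_J,1]$, attained at $t_0$. It is non-negative, since the function vanishes at $1$. Given the record and $U_J$, the overall maximum has distribution function $D(t)\ind{t\ge U_J}$ under $\Phi$, and $\widetilde D(t)\ind{t\ge U_J}$ in the auxiliary experiment. The function $\ell(U_J,\cdot)$ is non-decreasing with values in $[0,1]$. So the expected loss of $\Phi$ is at most
\begin{equation}\label{eq:gamma}
\E\,\ell(U_J,U^*)+\E\Gamma\le\delta+\E\Gamma .
\end{equation}

Given $\cF$ and $U_J$, the variable $\widetilde D(W_J)$ is uniform on $[0,1]$. When it is less than $\widetilde D(t_0)$, we have $W_J\le U^*\le t_0$, and so $\widetilde D(U^*)-D(U^*)\ge\widetilde D(W_J)-D(t_0)$. Integrating over the values of $\widetilde D(W_J)$ between $D(t_0)$ and $\widetilde D(t_0)$ gives
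\begin{equation}\label{eq:gamma2}
\tfrac12\,\E\Gamma^2\le\E\{\widetilde D(U^*)-D(U^*)\}^+\le\E\{1-D(U^*)/\widetilde D(U^*)\}^+ .
\end{equation}
On $\{j^*=i\}$, the ratio $D(U^*)/\widetilde D(U^*)$ equals $Z$ times $F_{i,\tau_i}(U^*)/F_{i,\sigma_i}(U^*)$. The last factor is $1$ if $\sigma_i=\tau_i$, and is at least $X_{i,\tau_i}$ otherwise. Also $(1-zx)^+\le(1-z)^++(1-x)$ for $z\ge0$ and $x\in[0,1]$. Thus the right side of \eqref{eq:gamma2} is at most
\[
\E(1-Z)^++\sum_i\E\bigl[\ind{\sigma_i>\tau_i}\,\ind{i=j^*}\,(1-X_{i,\tau_i})\bigr].
\]
The first term is at most $2\,\E|1-\sqrt Z|\le2\sqrt\cI$. The event $\{\sigma_i>\tau_i\}$ belongs to $\cF_{\tau_i}$, so the sum equals $\sum_i\E[\ind{\sigma_i>\tau_i}(1-X_{i,\tau_i})^2]$. This is at most $\cI$, by Jensen's inequality for the martingales $X_{i,r}$. Lemma~\ref{lem:info} now gives
\[
\E\Gamma^2\le4\sqrt\cI+2\cI\le16M^{-1/2}.
\]
Hence $\E\Gamma\le4M^{-1/4}$, and \eqref{eq:gamma} completes the proof. \qed

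\section{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:beta} and~\ref{cor:linear}}\label{app:main}

Fix $\lambda$. In the decision process of Section~\ref{subsec:algo}, let $V^*(x)$ be the least expected penalty from $x$, and let $Q^*(x,a)$ be the least expected penalty after taking action $a$. The state determines the posterior, so randomization and dependence on the rest of the history cannot improve on $V^*$.

Let $N(x)$ be the number of complete action sequences from $x$, with $N(x)=1$ for terminal $x$. Let $N(x,a)$ be the number that start with $a$. Then $N(x)=\sum_aN(x,a)$ for non-terminal $x$, and every successor $X$ of $(x,a)$ has $N(X)=N(x,a)$.

\begin{lemma}\label{lem:mlmc}
Suppose at most $h$ transitions remain from $x$. For all $l\ge-1$,
\[
\E\{\wh V_l(x)-V^*(x)\}^2\le28^hN(x)\,4^{-l}.
\]
For $l\ge0$ and non-terminal $x$, the same bound holds for $\E\max_a\{\wh Q_l(x,a)-Q^*(x,a)\}^2$. Computing $\wh V_l(x)$ takes at most $12^hN(x)\,8^l$ simulated transitions.
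\end{lemma}
\begin{proof}
The claims are clear if $l=-1$ or $x$ is terminal. Otherwise we use induction on $h$. Fix $a$, let $X$ be a random successor of $(x,a)$, and put $\kappa^2=28^{h-1}N(x,a)$.

The expectation of $\wh Q_l(x,a)$ telescopes to $\E\wh V_l(X)$, while $Q^*(x,a)=\E V^*(X)$. So the bias is at most $\kappa2^{-l}$. The difference $\wh V_i(X)-\wh V_{i-1}(X)$ has $L^2$ norm at most $\kappa2^{-i}+\kappa2^{1-i}=3\kappa2^{-i}$. By independence,
\[
\operatorname{Var}\wh Q_l(x,a)\le\sum_{i=0}^l\frac{9\kappa^24^{-i}}{6^{l-i}}\le27\kappa^24^{-l}.
\]
The mean squared error of $\wh Q_l(x,a)$ is thus at most $28^hN(x,a)4^{-l}$. Summing over $a$ bounds the largest squared error, which in turn bounds the squared error of the minimum.

The number of transitions spent on action $a$ is at most
\[
\sum_{i=0}^l6^{l-i}\cdot3\cdot12^{h-1}N(x,a)\,8^i\le12^hN(x,a)\,8^l .
\]
Summing over $a$ finishes the proof.
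\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $c_\lambda$ and $y_\lambda$ be the values of $\E T/(KR)$ and of the expected loss under $\Phi_\lambda$. The expected penalty of $\Phi_\lambda$ exceeds the optimum by the expected sum of $Q^*(x,a)-V^*(x)$ over the states it visits and the actions it takes. Each term is at most $2\max_{a'}|\wh Q_l(x,a')-Q^*(x,a')|$. By Lemma~\ref{lem:mlmc} and \eqref{eq:level}, the excess is at most $2H\sqrt{28^HN}\,2^{-l}\le\xi$.

Apply Theorem~\ref{thm:structure} to a policy that meets $(T_0,T_1,\delta)$. We have $7/q\le\epsilon/2$. For type (E), $M=\lceil25/\epsilon^2\rceil$ gives $(1+2M^{-1/2})^2\le1+\epsilon$. For type (G), $M=\lceil(8/\eta)^4\rceil$ gives $4M^{-1/4}\le\eta/2$. In each case we obtain a policy of the decision process with $\E T/(KR)\le c^*$ and expected loss at most $y^*$. Hence, for each $\lambda\in\{0,\xi,\dots,1\}$,
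\[
\lambda c_\lambda+(1-\lambda)y_\lambda\le\lambda\bar c+(1-\lambda)\bar y+\xi,
\qquad\text{where }\bar c=\min(c^*,1),\ \bar y=\min(y^*,1).
\]
For any $\alpha\in[0,1]$, the nearest such $\lambda$ has $|\alpha-\lambda|\le\xi/2$, and so
\[
\alpha(c_\lambda-\bar c)+(1-\alpha)(y_\lambda-\bar y)\le2\xi .
\]
By the minimax theorem, some probability vector $w^0$ satisfies both $\sum w^0_\lambda c_\lambda\le c^*+2\xi$ and $\sum w^0_\lambda y_\lambda\le y^*+2\xi$.

Algorithm~\ref{alg:main} forms at most $4/\xi$ estimates. By Hoeffding's inequality, all of them are within $\xi$ of their means with probability at least $1-\xi$. On that event $w^0$ is feasible in either version of the linear program. The chosen $w$ then has estimated cost at most $c^*+3\xi$ and estimated loss at most $y^*+3\xi$, so its true values are at most $c^*+4\xi$ and $y^*+4\xi$. The complementary event adds at most $\xi$ to each. By the choice of $\xi$, and since $T_1\ge1$,
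\[
\E T\le(1+\epsilon/2)T_1+5\xi KR\le(1+\epsilon)T_1,\qquad \E\,\ell\le y^*+5\xi\le\delta' .
\]
The limits $R$, $B$ and $(1+\epsilon)T_0$ are built into the actions.

One simulated transition, including the ranking, takes $O(KR+K\log K)$ steps. By Lemma~\ref{lem:mlmc} and \eqref{eq:level}, one run of $\Phi_\lambda$ takes
\begin{equation}\label{eq:time}
(KR+K\log K)\,2^{O(n)}N^{5/2}\xi^{-3}
\end{equation}
steps. Algorithm~\ref{alg:main} makes $\xi^{-O(1)}$ runs and solves one linear program with $1+1/\xi$ variables and two constraints besides non-negativity. The bounds in Table~\ref{tab:par} now follow from \eqref{eq:count}. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:beta}.}
We show that every policy has expected simple regret at least $\delta_0=(KR)^{-C}$, where $C$ depends only on $a$ and $b$. The error probability is at least the expected simple regret. The corollary then follows by applying Theorem~\ref{thm:main} with $\epsilon/2$ in place of $\epsilon$ and with $\eta=\epsilon\delta_0/2$.

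Take $x=(KR)^{-C'}$, with $C'=C'(a,b)$ so large that $x\le1/(2R)$ and $\pi([1-x,1])\le1/K$. The intervals $I_1=[1-x,1-2x/3]$ and $I_2=[1-x/3,1]$ each have prior mass at least a constant times $x^b$. Generate $R$ rewards for every arm in advance. Let $E_{12}$ be the event that $\mu_1\in I_1$, $\mu_2\in I_2$, all rewards of arms 1 and 2 equal one, and all other means are below $1-x$. Define $E_{21}$ with arms 1 and 2 interchanged. Then
\[
\Prob(E_{12})=\Prob(E_{21})\ge\pi(I_1)\pi(I_2)(1-x)^{2R}(1-1/K)^{K-2}\ge\frac{\pi(I_1)\pi(I_2)}{4e}.
\]
The rewards, and hence $\wh j$, have the same conditional law given either event. The regret is at least $x/3$ on $E_{12}$ unless $\wh j=2$, and on $E_{21}$ unless $\wh j=1$. So the expected regret is at least $(x/3)\Prob(E_{12})\ge(KR)^{-C}$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:linear}.}
When $T_1=T_0$, the bound on the expected cost follows from the almost sure bound. It therefore suffices to run $\Phi_0$ once, with $\xi=\eta/2$. By the proof of Theorem~\ref{thm:main}, its expected loss is at most $y^*+\eta/2=\delta'$. Here $L$ is constant, $n=o(\log K)$ and $n'=O(\log K)$. Thus
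\[
\log\binom{n+n'}{n}\le n\log\frac{e(n+n')}{n}=o(\log K),
\]
so $N=K^{o(1)}$ and \eqref{eq:time} is $K^{1+o(1)}$. \qed

\section{Proof of Theorem~\ref{thm:expfam}}\label{app:expfam}

The number of pulls and the score are still sufficient. The mean is an increasing function of $\vartheta$, so we can write $\vartheta_j=\vartheta(U_j)$ with $\vartheta(\cdot)$ non-decreasing. In Lemma~\ref{lem:order}, the density of $(U,U')$ at $(u,u')$ is now a symmetric function times $\exp\{(s-s')\vartheta(u)\}$. For $u>u'$, this factor is again at least its value at $(u',u)$. The rewards have a monotone likelihood ratio, so they are stochastically non-decreasing in the parameter. Hence Lemma~\ref{lem:order} holds.

Lemma~\ref{lem:time} and the proof of Theorem~\ref{thm:structure}(i) use nothing else about the rewards. The proofs of Lemma~\ref{lem:mlmc}, Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} use only Theorem~\ref{thm:structure}, the finite tree of actions, the bound on the penalty and the ability to simulate a transition. They therefore apply without change to losses of type (S). \qed

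\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2017)]{agarwal} A.~Agarwal, S.~Agarwal, S.~Assadi and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In {\it COLT}, 2017.

\bibitem[Audibert et~al.(2010)]{audibert} J.-Y.~Audibert, S.~Bubeck and R.~Munos. Best arm identification in multi-armed bandits. In {\it COLT}, 2010.

\bibitem[Beck et~al.(2023)]{beck} C.~Beck, A.~Jentzen, K.~Kleinberg and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

\bibitem[Bradac et~al.(2019)]{bradac} D.~Bradac, S.~Singla and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In {\it APPROX/RANDOM}, 2019.

\bibitem[Cao et~al.(2023)]{cao} S.~Cao, S.~He, R.~Jiang, J.~Xu and H.~Yuan. Best arm identification in batched multi-armed bandit problems. arXiv:2312.13875, 2023.

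\bibitem[Dughmi et~al.(2026)]{dughmi} S.~Dughmi, Y.~H.~Kalayci, V.~Livanos and A.~Prasad. Batched Pandora's box. arXiv:2609.04059, 2026.

\bibitem[Even-Dar et~al.(2002)]{evendar} E.~Even-Dar, S.~Mannor and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In {\it COLT}, 2002.

\bibitem[Fu et~al.(2018)]{fu} H.~Fu, J.~Li and P.~Xu. A PTAS for a class of stochastic dynamic programs. In {\it ICALP}, 2018.

\bibitem[Giles(2008)]{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. {\it Operations Research}, 56:607--617, 2008.

\bibitem[Guha(2026)]{guha} S.~Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

\bibitem[Guha and Munagala(2007)]{gm} S.~Guha and K.~Munagala. Approximation algorithms for budgeted learning problems. In {\it STOC}, 2007.

\bibitem[Gupta and Miescke(1984)]{guptamiescke} S.~S.~Gupta and K.~J.~Miescke. Sequential selection procedures: a decision theoretic approach. {\it Annals of Statistics}, 12:336--350, 1984.

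\bibitem[Jin et~al.(2023)]{jin} T.~Jin, Y.~Yang, J.~Tang, X.~Xiao and P.~Xu. Optimal batched best arm identification. arXiv:2310.14129, 2023.

\bibitem[Jun et~al.(2016)]{jun} K.-S.~Jun, K.~Jamieson, R.~Nowak and X.~Zhu. Top arm identification in multi-armed bandits with batch arm pulls. In {\it AISTATS}, 2016.

\bibitem[Karlin and McGregor(1959)]{karlin} S.~Karlin and J.~McGregor. Coincidence probabilities. {\it Pacific Journal of Mathematics}, 9:1141--1164, 1959.

\bibitem[Karnin et~al.(2013)]{karnin} Z.~Karnin, T.~Koren and O.~Somekh. Almost optimal exploration in multi-armed bandits. In {\it ICML}, 2013.

\bibitem[Kearns et~al.(2002)]{kearns} M.~Kearns, Y.~Mansour and A.~Y.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. {\it Machine Learning}, 49:193--208, 2002.

\bibitem[Khair and Komiyama(2026)]{khair} M.~Khair and J.~Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.

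\bibitem[Komiyama et~al.(2024)]{komiyama} J.~Komiyama, K.~Ariu, M.~Kato and C.~Qin. Rate-optimal Bayesian simple regret in best arm identification. {\it Mathematics of Operations Research}, 49:1629--1646, 2024.

\bibitem[Madani et~al.(2004)]{madani} O.~Madani, D.~J.~Lizotte and R.~Greiner. The budgeted multi-armed bandit problem. In {\it COLT}, 2004.

\bibitem[Paulson(1964)]{paulson} E.~Paulson. A sequential procedure for selecting the population with the largest mean from $k$ normal populations. {\it Annals of Mathematical Statistics}, 35:174--180, 1964.

\bibitem[Perchet et~al.(2016)]{perchet} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. {\it Annals of Statistics}, 44:660--681, 2016.

\end{thebibliography}

\end{document}
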